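# Which Inflection Rules Are Linear? Characterising Two-Way Transducers by the Unicode Value of Their Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Read as a numeral in base $2^{32}$, a word is an integer, and adding a suffix is an affine map. We prove that a string function is computed by a two-way finite-state transducer if and only if two conditions hold: the integer value of its output is computed by a weighted automaton, and inverse images of regular languages are regular. We also show that it is decidable whether the base-$p$ digits of a given integer-weighted automaton can be produced by such a transducer.

## 1 Introduction

In this paper we determine which string functions are captured by linear algebra on the Unicode values of words.

Baker and Molla-Aliod (2022) read the UTF-32 encoding of a noun as a single integer. A suffixation rule then becomes a straight line, which they fitted by 2-adic regression for 1,497 languages. Their experiments suggest a general question: is the linearity an accident of suffixation, or does it describe a natural class of grammars?

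It describes the *regular functions*, those computed by deterministic two-way finite-state transducers. This class covers affixation, finite-state sound changes and total reduplication, as in the Indonesian plural *buku-buku* (Dolatian and Heinz, 2020). The only further condition needed is that the function respects regular languages.

The link between the two subjects is $p$-adic. For a prime $p$, write $v_p(a)$ for the exponent of $p$ in a nonzero rational $a$. A finite automaton reading the digits of $a$ can tell whether $v_p(a)$ is even. We show that tests of this kind force a linear model to do little more than move blocks of digits.

## 2 Inflection as a linear model

Let $\Sigma$ and $\Gamma$ be finite alphabets and let $B$ be a prime power. Give the letters $a\in\Gamma$ distinct code points $\bar a\in\{1,\dots,B-1\}$. The *value* of a word is
$$[y_k\cdots y_1y_0]=\sum_i \bar y_i B^i .$$
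UTF-32 is the case $B=2^{32}$.

A function $g:\Sigma^*\to\mathbb Q$ is *linear* if
$$g(w)=\iota\,\mu(w)\,\tau$$
for a row vector $\iota$, a column vector $\tau$ and a morphism $\mu$ from words to $N\times N$ rational matrices. Such functions are also called rational series, or weighted automata. Equivalently, the matrix $(g(uw))_{u,w}$ has finite rank. A line $g(w)=m[w]+b$ is linear with $N=2$: the features are $[w]$ and $1$, and each letter updates them linearly.

A function $f:\Sigma^*\to\Gamma^*$ is *continuous* if $f^{-1}(L)$ is regular for every regular language $L$.

### 2.1 Mathematical challenges

Neither property implies the other. The map $w\mapsto w^{|w|}$ is continuous (Bojańczyk, 2018), but its value grows too quickly to be linear.

In the other direction, for $w\in\{0,1\}^*$ let $f(w)\in\{a,b\}^*$ have length $2|w|+2$, with $b$ exactly in positions $2|w|_0$ and $2|w|_1+1$ from the right. Then
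$$[f(w)]=\bar a\,\frac{B^{2|w|+2}-1}{B-1}+(\bar b-\bar a)\left(B^{2|w|_0}+B^{2|w|_1+1}\right)$$
is linear. The inputs whose output contains $bb$ are those with $|w|_0-|w|_1\in\{0,1\}$, so $f$ is not continuous.

The main difficulty is that $B$ is a fixed number rather than a variable. Linear identities between values involve carries, so they need not hold letter by letter. Linear models can add and multiply numerals, and their matrices give no indication of which input letter produces which digit.

### 2.2 Pumping families

Fix a prime $p$ and an integer-valued linear function $g$, with a representation $(\iota,\mu,\tau)$ of least dimension $N$.

Call a word $e$ *neat* if each nonzero eigenvalue of $\mu(e)$ is of the form $p^m$, $m\in\mathbb N$, and has only Jordan blocks of size one. A *family* is an expression
$$F(n)=x_0e_1^{n_1}x_1\cdots e_k^{n_k}x_k\qquad(k\ge0)$$
whose *loops* $e_i$ are neat. When all $n_i\ge N$, there is a unique finite expansion
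$$\mu(F(n))=\sum_{m\in\mathbb N^k}M_m\,p^{m\cdot n}.$$

The *exponents* of a linear form $z$ on $F$ are the $m$ with $z(M_m)\neq0$. The exponents of $g$ are those of the form $M\mapsto\iota M\tau$. We compare exponents coordinatewise.

The *expansion* of an integer is its sign followed by its base-$p$ digits. A set of integers is *automatic* if its expansions form a regular language.

## 3 Results

**Theorem 1.** *A function $f:\Sigma^*\to\Gamma^*$ is regular if and only if it is continuous and $w\mapsto[f(w)]$ is linear.*

The theorem holds for each single choice of the base $B$ and the code points. It follows from a statement about arbitrary integer-weighted automata.

**Theorem 2.** *For a prime $p$ and a linear function $g:\Sigma^*\to\mathbb Z$, the following are equivalent.*

- *(a) The map sending $w$ to the expansion of $g(w)$ is regular.*
- *(b) $g^{-1}(X)$ is regular for every automatic set $X$.*
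- *(c) Every word has a neat positive power, and on every family the exponents of $g$ form a chain.*

*Given a representation of $g$, one can decide whether these conditions hold, and if they do, construct a two-way transducer for (a).*

Condition (c) says that blocks of digits move at integer speeds under pumping and never overtake one another. In the example of Section 2.1, the family $0^{n_1}1^{n_2}$ has the incomparable exponents $(2,0)$ and $(0,2)$.

**Corollary 3.** *A function $f$ is regular if and only if $h\circ f$ is linear for every linear $h:\Gamma^*\to\mathbb Q$.*

This implies Conjecture 5.8 of Yaghoubi et al. (2026), using only the field $\mathbb Q$.

The equivalences in Theorem 2 are proved in Appendix A. The remaining statements are proved in Appendix B.

## 4 Related Work

Ginsburg and Rose (1966) and Choffrut (1979) characterised deterministic one-way transducers by continuity together with conditions on prefixes. Reutenauer and Schützenberger (1991) did the same for functional one-way transducers. Theorem 1 is a statement of this type for two-way transducers.

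Bojańczyk (2014) characterised regular functions whose output letters are labelled with their origins in the input. Alur et al. (2014) asked for a characterisation without such labels. The closest work is by Yaghoubi et al. (2026). They prove that regular functions preserve weighted automata under precomposition, and conjecture the converse. Theorem 1 needs only regular languages and one weighted automaton, the numerical value.

Baker et al. (2025) extend $p$-adic regression to several variables. Seidl et al. (2018) use numerical encodings of strings to decide equivalence of transducers.

Several ingredients of our proof are borrowed.

- Lemma 4 uses Skolem's $p$-adic interpolation of recurrences.
- The rank argument in Lemma 6 adapts Hrushovski et al. (2018).
- Using subspaces as states follows Bell and Smertnig (2021), who characterised the weighted automata whose nonzero values lie in a finitely generated multiplicative group.
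- The basis in Lemma 8 is a minimal-span basis in the sense of trellis theory (Kschischang and Sorokine, 1995).

## 5 Conclusion

Among continuous string functions, linearity of the Unicode value is the same as computability by a two-way transducer. Whether a fitted integer model is such a transducer can be decided.

The results concern exact rules and prime-power bases. We give no bound on the running time of the decision procedure, and we do not treat noisy data.

## A Proof that conditions (a), (b) and (c) are equivalent

The proof has three parts.

1. Condition (b) implies (c) (A.1 and A.2).
2. Under (c), $g(w)$ is a sum of terms that can be listed in almost increasing order of valuation (A.3 to A.5).
3. The carries in this sum are bounded, so a transducer can add it up (A.6 and A.7).

We use four published facts.

**Fact 1** (Berstel and Reutenauer, 2011). An integer-valued linear function has a least-dimensional representation with integer matrices. In a least-dimensional representation, each entry of $\mu(w)$ is a fixed linear combination of finitely many values $g(xwy)$. Minimisation is effective, and equality of linear functions is decidable.

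**Fact 2** (Bruyère et al., 1994). A set of integers is automatic if and only if it is first-order definable using addition, order and the map $a\mapsto p^{v_p(a)}$.

**Fact 3.** Regular functions are effectively continuous, and are closed under composition (Chytil and Jákl, 1977). A *streaming transducer* is a deterministic one-way automaton with string registers, updated by concatenating registers and constants. The regular functions are exactly those computed by streaming transducers that never copy a register (Alur and Černý, 2010). If copying is allowed but the output has length $O(|w|)$, the function is still regular (Douéneau-Tabot et al., 2020).

**Fact 4** (Simon, 1990). Given a morphism to a finite monoid, every nonempty word has a factorisation tree of bounded height in which each inner node either has two children, or has children that all map to the same idempotent.

Fact 3 gives (a)$\Rightarrow$(b).

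### A.1 Every word has a neat power

**Lemma 4.** *Under (b), every word $e$ has a neat positive power.*

*Proof.* The eigenvalues of $\mu(e)$ are algebraic integers. View them in a finite extension of $\mathbb Q_p$. After replacing $e$ by a power, each nonzero eigenvalue is $p^mu$ with $m\in\mathbb N$ and $u\equiv1\pmod{p^2}$.

Fix words $x,y$ and put $a_n=g(xe^ny)$. Grouping eigenvalues by valuation gives
$$a_n=\sum_m p^{mn}A_m(n)\qquad(n\ge N),$$
where $A_m$ is a sum of terms $(\text{polynomial in }n)\,u^n$. Each $A_m$ extends to an analytic function on $\mathbb Z_p$. Its values lie in $\mathbb Q_p$, because the Galois group preserves valuations. By Fact 1, it is enough to show that every $A_m$ is constant.

Suppose not, and take the least $m$ with $A_m$ nonconstant. For $j<m$, the constant $b_j=A_j$ is the coefficient of $p^{jn}$ in a rational recurrence sequence, so it is rational.

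Near a point where $A_m'\ne0$, the function $A_m$ maps a small ball onto a ball and multiplies distances by a constant. We can therefore choose $\nu\in\mathbb Z_p$ such that $b_m:=A_m(\nu)$ is a nonzero rational and, for some constant $\delta$,
$$v_p(A_m(n)-b_m)=v_p(n-\nu)+\delta$$
for all $n$ close to $\nu$.

Consider the following test on an integer. For each nonzero $b_j$ with $j\le m$, in order, subtract the term $b_jp^i$ that has the same valuation as the current number. Reject if there is no such term with $i\ge0$. Accept if the final number is nonzero and has even valuation. After clearing denominators, Fact 2 shows that the accepted set $X$ is automatic. By (b), the set $\{n:a_n\in X\}$ has an eventual period $P$.

Fix a sufficiently large $k$, and let $n\to\infty$ subject to $v_p(n-\nu)=k$. On $a_n$, the test subtracts the terms $b_jp^{jn}$ and ends with valuation $mn+k+\delta$. By the Chinese remainder theorem, one residue class modulo $2P$ contains arbitrarily large such $n$ for both $k$ and $k+1$. These give opposite answers, a contradiction. ∎

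### A.2 Exponents cannot cross

**Lemma 5.** *Under (b), the exponents of $g$ on any family $F$ form a chain.*

*Proof.* Write $g(F(n))=\sum_m b_mp^{m\cdot n}$, with exactly $s$ nonzero coefficients. Let $Y$ be the set of nonzero subset sums of these coefficients. Choose $c$ such that, for all $b,b'\in Y$, we have $|v_p(b)|\le c$ and
$$v_p(bp^i-b'p^{i'})\le\min(i,i')+c\quad\text{whenever }bp^i\ne b'p^{i'}.$$
This is possible because only finitely many values of $i-i'$ allow cancellation.

Call a sum of terms $bp^i$, with $b\in Y$ and $i\geq0$, *separated* if its powers $i$ differ pairwise by more than $2c$. A nonempty separated sum is nonzero. Two equal separated sums have equal lowest terms, by the choice of $c$. By induction, they have the same number of terms.

Let $X$ be the set of integers that are separated sums of exactly $s$ terms. It is automatic by Fact 2.

Suppose $m$ and $m'$ are incomparable exponents. Choose a positive integer vector $n$ on which all $s$ exponents have distinct inner products. Choose another, $n'$, with $m\cdot n'=m'\cdot n'$. For large $t$, we have $g(F(tn))\in X$, whereas $g(F(tn'))$ is a separated sum of fewer than $s$ terms.

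Now take $t$ such that every $e_i^t$ is idempotent in the syntactic monoid of $g^{-1}(X)$. Then $F(tn)$ and $F(tn')$ have the same image in that monoid, a contradiction. ∎

This proves (b)$\Rightarrow$(c). From now on we assume (c).

### A.3 Finitely many families are enough

There is an integer $D$, depending only on $N$, such that $e^D$ is neat whenever some positive power of $e$ is. Indeed, let $\lambda\neq0$ be an eigenvalue of degree $d\le N$ with some power in $p^{\mathbb N}$. Its conjugates all have the same modulus, and its norm is $\pm p^j$. So $\lambda^d/p^j$ is a root of unity of degree at most $N$. The sizes of Jordan blocks at nonzero eigenvalues do not change under powers.

Let $\langle F\rangle$ be the linear span of the matrices $M_m$ of a family $F$. It is also the span of the matrices $\mu(F(n))$ with all $n_i\ge N$. Call a set of matrices *tame* if finitely many spaces $\langle F\rangle$ cover it. Finite unions and products of tame sets are tame.

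**Lemma 6.** *The set $\mu(\Sigma^*)$ is tame.*

*Proof.* Matrices act on the right of $V=\mathbb Q^N$. The rank of a word means the rank of its matrix.

*Step 1: groups.* Fix a word $c$ and put $W=V\mu(c)$. Let $S$ be the semigroup of those restrictions $\mu(xc)|_W$ that are invertible, and suppose it is nonempty. Its Zariski closure $G_c$ in $GL(W)$ is an algebraic group. We claim that the rational matrices in $\mu(c)G_c$ form a tame set.

For neat words $e_1,\dots,e_k$ of the form $xc$ that act invertibly on $W$, let $L$ be the span of the maps $\mu(e_1^{n_1}\cdots e_k^{n_k})|_W$. By invertibility, this span is the same whether we allow all $n\ge0$ or only large $n$. Choose the words so that $\dim L$ is maximal.

Appending another such word cannot enlarge $L$, so $L$ contains the $D$-th power of every element of $S$. Its complexification then contains the $D$-th powers of all elements of $G_c$. These are dense in the identity component $G_c^\circ$, since the power map has invertible differential at the identity. Every component of $G_c$ has the form $G_c^\circ s$ with $s\in S$. So finitely many families $c\,e_1^{n_1}\cdots e_k^{n_k}xc$ cover the set in question.

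*Step 2: induction on rank.* Suppose the words of rank greater than $d\ge1$ give a tame set. This is vacuous for $d=N$. An *atom* is a nonempty word of rank $d$ whose nonempty proper prefixes have greater rank. Atoms give a tame set. Every nonempty word of rank $d$ is a product of atoms, followed by a word that is empty or has greater rank. It remains to treat products $a_1\cdots a_k$ of atoms that have rank $d$.

Let $\hat\mu$ be the $d$-th exterior power of $\mu$, of dimension $H=\binom Nd$. For an atom $a$, write $\hat\mu(a)=\alpha_a\beta_a$, a column times a row. Write $a\to b$ if $axb$ has rank $d$ for some word $x$. This means that $\beta_a\hat\mu(x)\alpha_b\ne0$.

The relation $\to$ is transitive. The word $x$ can be chosen of length less than $H$, because the spans of the vectors $\beta_a\hat\mu(x)$ stabilise by that length. Call $a$ *recurrent* if $a\to a$.

There are at most $H$ classes of recurrent atoms under mutual reachability. To see this, order representatives $c_i$ compatibly with $\to$, and choose witnesses $x_i$ for $c_i\to c_i$. The matrix $(\beta_{c_i}\hat\mu(x_i)\alpha_{c_j})$ is triangular with nonzero diagonal, and has rank at most $H$.

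Likewise, a chain of nonrecurrent atoms $b_1\to b_2\to\cdots$ has at most $H+1$ members: use the triangular matrix $(\beta_{b_i}\hat\mu(x_i)\alpha_{b_{j+1}})$, where $x_i$ witnesses $b_i\to b_{i+1}$.

Since $a_i\to a_{i+1}$, our product splits into boundedly many single atoms and runs of atoms from one class. So suppose all the $a_i$ lie in the class of a fixed representative $c$, and put $W=V\mu(c)$. Choose $x_i,y_i$ of length less than $H$ such that $a_ix_ic$ and $cy_ia_i$ have rank $d$. They give isomorphisms
$$\phi_i=\mu(y_ia_i):W\to V\mu(a_i),\qquad \psi_i=\mu(x_ic):V\mu(a_i)\to W .$$
Composing from left to right, both $\phi_i\psi_i$ and $\phi_{i-1}\mu(a_i)\psi_i$ lie in $S$. Insert the identity map $\psi_i(\phi_i\psi_i)^{-1}\phi_i$ after each $\mu(a_i)$. This gives
$$\mu(a_1\cdots a_k)=\mu(a_1x_1)\cdot\mu(c)\gamma\cdot\mu(y_ka_k)$$
with $\gamma\in G_c$ rational. The three factors range over tame sets. This completes the induction, as the zero matrix lies in every span. ∎

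Call a linear form *monomial* on $F$ if it has at most one exponent there. Say that $F'$ *dominates* $F$ if $\langle F\rangle\subseteq\langle F'\rangle$ and every form that is monomial on $F'$ is monomial on $F$.

**Lemma 7.** *There is a finite set $\mathcal F$ of families such that every family is dominated by a member of $\mathcal F$.*

*Proof.* Let $\mathcal F_0$ be a finite cover from Lemma 6. Every $\langle F\rangle$ lies in the span of a single member of $\mathcal F_0$. Otherwise, for each member, choose a form that vanishes on its span but not on $\langle F\rangle$. The product of these forms at $\mu(F(n))$ is a nonzero polynomial in $p^{n_1},\dots,p^{n_k}$. It is nonzero for some large $n$, which contradicts the covering property.

Cutting $F$ at loop $i$ means replacing $e_i^{n}$ by $e_i^{n'}e_i^{n''}$ and separating the two powers. This gives a left family $F_i'$ and a right family $F_i''$. A form $z$ is monomial on $F$ exactly when, for every $i$, the pairing $(A,A')\mapsto z(AA')$ on $\langle F_i'\rangle\times\langle F_i''\rangle$ has rank at most one. Indeed, the coefficient matrix of this pairing is block diagonal according to the $i$-th coordinate of the exponent. Two exponents that differ in that coordinate therefore give rank at least two.

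The rank conditions are quadratic equations in $z$, lying in a space of dimension at most $N^4$. So the conditions from at most $N^4$ of the loops imply all the others. Cut $F$ at those loops, and replace each piece by a member of $\mathcal F_0$ whose span contains the span of that piece. Let $F'$ be the concatenation.

Then $\langle F\rangle\subseteq\langle F'\rangle$. If $z$ is monomial on $F'$, its pairing at each junction has rank at most one, and the same holds for the restrictions to the pieces of $F$. So $F'$ dominates $F$. Take $\mathcal F$ to consist of all concatenations of at most $N^4+1$ members of $\mathcal F_0$. ∎

### A.4 Each pair of families has a sorted basis

Fix $q,r\in\mathcal F$. Let $Z_{q,r}$ be the space of linear forms on $\iota\langle q\rangle$ given by the columns in $\langle r\rangle\tau$. If $\langle F\rangle\subseteq\langle q\rangle$, the exponents of $z\in Z_{q,r}$ on $F$ are those of $M\mapsto z(\iota M)$.

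A *point* is a nonzero element of $Z_{q,r}$ that is monomial on $q$. A family $F$ is *suitable* if $\langle F\rangle\subseteq\langle q\rangle$ and all points are monomial on $F$. In particular, $q$ is suitable. Write $z\preceq z'$ if, on every suitable family, each exponent of $z$ is at most each exponent of $z'$.

**Lemma 8.** *The exponents on $q$ of the elements of $Z_{q,r}$ lie in one chain. There is a basis $z_1,z_2,\dots$ with $z_k\preceq z_l$ for $k<l$, whose least exponents on $q$ are strictly increasing, as are its greatest exponents on $q$.*

*Proof.* Write $\mu(r(n'))\tau=\sum_{m'}c_{m'}p^{m'\cdot n'}$, and discard the columns $c_{m'}$ that vanish on $\iota\langle q\rangle$. The others span $Z_{q,r}$.

For a suitable $F$, the exponents of $g$ on the concatenation $Fr$ are the pairs $(m,m')$ with $m$ an exponent of $c_{m'}$ on $F$. By (c), these pairs form a chain. Taking $F=q$ shows that the indices $m'$ form a chain, and proves the first assertion. Taking general $F$ shows that $c_{m'}\preceq c_{m''}$ when $m'<m''$. So there is a spanning sequence of nonzero forms that is pairwise sorted by $\preceq$.

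Each form occupies an interval of the chain on $q$, from its least to its greatest exponent. Choose a sorted spanning sequence that minimises the total number of elements in these intervals.

If two forms have the same least exponent, then so do two consecutive forms $z_k,z_{k+1}$, and $z_k$ is a point. Subtract a multiple of $z_k$ from $z_{k+1}$ to cancel that exponent, deleting the result if it is zero. Since a point satisfies $z_k\preceq z_k$, the sequence remains sorted. This contradicts minimality.

The argument for greatest exponents is symmetric. Distinct least exponents imply linear independence. ∎

Fix such a basis for every pair $(q,r)$. Call an index $k$ a point if $z_k$ is one.

On $q$, a nonzero combination of basis elements has the least exponent of the first element it uses, and the greatest exponent of the last. Two consequences follow.

- Every point is a multiple of a basis point.
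- Suppose each exponent of $z$ on $q$ is at most each exponent of $z'$. Then the last index used by $z$ is at most the first index used by $z'$, with equality only at a point.

### A.5 The terms of $g$ arrive in order

For $q,r\in\mathcal F$ and $a\in\Sigma$, fix members $q\cdot a$ and $a\cdot r$ of $\mathcal F$ that dominate the families $qa$ and $ar$. Starting from a family that dominates the empty word, these choices define a left-to-right and a right-to-left deterministic automaton.

Form a finite graph whose vertices are the pairs $\sigma=(q,r)$, with edges
$$(q,\ a\cdot r)\xrightarrow{\ a\ }(q\cdot a,\ r).$$
The two automata assign to each input $w$ of length $n$ a walk $\sigma_0,\dots,\sigma_n$ in this graph.

Along an edge, each basis element $z'_k$ at the target satisfies
$$z'_k(x\mu(a))=\sum_l\Lambda_{kl}\,z_l(x)\qquad(x\in\iota\langle q\rangle)$$
for a unique matrix $\Lambda$. The family $qa$ is suitable for the target, by domination. So A.4 gives two properties.

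- **(P1)** If $k<k'$ and $\Lambda_{kl},\Lambda_{k'l'}\ne0$, then $l\le l'$, with equality only at a point.
- **(P2)** The row of a point has at most one nonzero entry, and that entry is in the column of a point.

A *path* along a walk is a sequence of indices $k_n,\dots,k_0$, read backwards through the walk, that follows nonzero entries of the matrices $\Lambda$. Its *weight* is the product of those entries. By (P1) and (P2), two paths that are at different indices never reverse their order. They can meet again only at a point, and they coincide from then on.

**Lemma 9.** *Let $\theta$ be a closed walk at $(q,r)$, with product matrix $\Lambda(\theta)$.*

1. *The relation "there is a path from $k$ to $l$" has no cycles except self-loops, and there is at most one path from $k$ to $k$.*
2. *The weight $\lambda_k$ of such a path is $\pm p^m$ with $m\ge0$. The nonzero eigenvalues of $\Lambda(\theta)$ have only Jordan blocks of size one.*
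3. *If $k<l$ and both have self-loops, then $|\lambda_k|\le|\lambda_l|$.*

*Proof.* (1) In a longer cycle, the least index $k$ would lead to a greater index, while a greater index led to $k$. These two paths would reverse their order. Two different paths from $k$ to $k$ would make $k$ a point, but at most one path starts at a point.

(2) By (1), $\Lambda(\theta)$ is triangular after reordering the indices, so $\lambda_k$ is a rational eigenvalue. This matrix describes the action of $\mu(\theta)$ on a subquotient of the column space. The claims follow because $\theta$ has a neat power.

(3) Replace $\theta$ by a neat power. By (P2) and (1), for a basis point $z_i$ and large $j$, the form $x\mapsto z_i(x\mu(\theta)^j)$ is either zero or $p^{mj}$ times a fixed point. So the family $q\theta^j$ is suitable.

Write $\Lambda(\theta)^j=\sum_m\Pi_mp^{mj}$ for large $j$. If $\lambda_k=p^m$, then $(\Pi_m)_{kk}=1$ by triangularity. Hence $z_k$ has an exponent on $q\theta^j$ with last coordinate $m$. The same holds for $z_l$, and $z_k\preceq z_l$ gives the inequality. ∎

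Deleting cycles reduces any path, or any pair of paths along one walk, to bounded length. Lemma 9 therefore gives a constant $C$ with the following properties.

- **(W1)** The weight $\omega$ of any path has $v_p(\omega)\ge-C$, and $\omega p^{-v_p(\omega)}$ lies in a fixed finite set.
- **(W2)** If two paths satisfy $k_j\le k'_j$ at every level $j$, their weights satisfy $v_p(\omega'/\omega)\ge-C$.

Now fix an input $w$. At $\sigma_n$, write the form $\tau$ as $\sum_k\gamma_kz_k$. A *term* is a path along the walk of $w$ whose extended weight
$$\gamma_{k_n}\cdot(\text{weight of the path})\cdot z_{k_0}(\iota)$$
is nonzero. List the terms lexicographically by $(k_n,\dots,k_0)$, and let their extended weights be $\omega_1,\dots,\omega_M$. Then
$$g(w)=\omega_1+\dots+\omega_M.$$

At each level, the index is nondecreasing along this list, so it changes fewer than $N$ times. In particular, $M=O(n+1)$. The two extra factors come from finite sets, so (W1) and (W2) also hold for extended weights, with a larger $C$.

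### A.6 Carries stay bounded

Many terms can have the same valuation, so their partial sums need a separate bound. In this subsection, $|\cdot|$ is the ordinary absolute value.

**Lemma 10.** *There is a constant $C'$ such that $|\omega_1+\dots+\omega_i|\le C'|\omega_i|$ for every input and every $i$.*

*Proof.* Let $k_n,\dots,k_0$ be the $i$-th term. The first $i$ terms are exactly those whose index at each level $j$ is at most $k_j$.

At step $j$, restrict $\Lambda$ to the rows at most $k_j$ and the columns at most $k_{j-1}$, and divide by $\Lambda_{k_jk_{j-1}}$. Call the resulting matrix $T$. These matrices label the edges of a finite graph with vertices $(\sigma,k)$. It is enough to bound their products along all walks.

*Closed walks.* Consider a closed walk $\theta$ at $(\sigma,k)$. A path between indices at most $k$ cannot rise above the self-loop at $k$: it would have to rejoin that loop, which would make $k$ a point, and then it could not have left. So $T(\theta)$ is the principal block of $\Lambda(\theta)/\lambda_k$ on the indices $1,\dots,k$.

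If $k$ is a point, the rows at most $k$ vanish outside this block. If not, the rows greater than $k$ vanish in its columns. In both cases it is a diagonal block of a block triangular matrix. By Lemma 9, the eigenvalue $1$ of $T(\theta)$ has only Jordan blocks of size one, and each diagonal entry is $0$ or $\pm p^{-m}$ with $m\ge0$.

*A finite monoid.* Give each nonzero entry $t$ of each matrix $T$ the cost $-v_p(t)$. Cycles have nonnegative total cost. By adding a potential, we may make every cost nonnegative without changing the cost of any cycle.

For a walk, record its endpoints. For each pair of indices, also record which combinations of sign and of zero or positive cost occur among the paths joining them. With a zero added for sequences that are not walks, these records form a finite monoid.

Apply Fact 4 and induct on the height of the tree. Binary nodes are immediate. At an idempotent node we have matrices $T_1,\dots,T_s$ of closed walks, with entries bounded by some $K$. We must bound all consecutive products $P=T_a\cdots T_b$ in terms of $K$ alone.

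All these products have the same record. So they are upper triangular in one common ordering of the indices. They have diagonal entry $1$ on one common set $I$, and diagonal entries of modulus at most $1/2$ on its complement $J$. The sign is positive by idempotence.

We bound $P_{xy}$ by induction on the distance from $x$ to $y$ in this ordering. The case $x=y$ is clear.

If $x\in J$, write $P=T_aP'$. Then $|P_{xy}|$ is at most $\tfrac12|P'_{xy}|$ plus a quantity bounded by the induction hypothesis. Summing a geometric series bounds $P_{xy}$. The case $y\in J$ is symmetric.

If $x,y\in I$, use the fact that $P-1$ has rank $|J|$. Its Schur complement vanishes, so
$$P_{xy}=P_{xJ}\,(P_{JJ}-1)^{-1}P_{Jy}.$$
By triangularity, only indices strictly between $x$ and $y$ contribute. The entries involved are bounded by induction, and the diagonal entries of $P_{JJ}-1$ have modulus at least $1/2$. So $P_{xy}$ is bounded. ∎

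### A.7 A transducer can add the terms

Each $\omega_i$ is a product of $n+2$ factors, taken in order from level $n$ to level $0$. Let $\rho_1$ be the list of factors of $\omega_1$. For $i\ge2$, let $\rho_i$ list the quotients of corresponding factors of $\omega_i$ and $\omega_{i-1}$. Omit all entries equal to $1$, and put
$$E(w)=\rho_1\oplus\rho_2\oplus\cdots\oplus\rho_M\oplus .$$
This is a word over a fixed finite alphabet, consisting of some rationals and the symbol $\oplus$. Since the index at each level changes fewer than $N$ times, $E(w)$ has length $O(n+1)$.

*The function $E$ is regular.* First annotate $w$ with its walk, which takes one finite-state pass in each direction. Then run a streaming transducer. Its state records the *live* indices at the current level, those from which a path leads to some $k_0$ with $z_{k_0}(\iota)\ne0$.

For live indices $k,l$, the transducer keeps three kinds of register.

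- $F_k$ lists the factors of the first such path from $k$.
- $G_{kl}$ lists the quotients of the first such path from $l$ by the last such path from $k$.
- $W_k$ is the part of the word $E$ for the paths from $k$ that runs from its first $\oplus$ to its last.

Suppose the live successors of $k$ are $l_1<\dots<l_h$, and the first live successor of $k'$ is $l'$. Omitting symbols equal to $1$, the updates are
$$F_k:=\Lambda_{kl_1}F_{l_1},\qquad G_{kk'}:=\frac{\Lambda_{k'l'}}{\Lambda_{kl_h}}\,G_{l_hl'},$$
$$W_k:=W_{l_1}\,\frac{\Lambda_{kl_2}}{\Lambda_{kl_1}}\,G_{l_1l_2}\,W_{l_2}\cdots\frac{\Lambda_{kl_h}}{\Lambda_{kl_{h-1}}}\,G_{l_{h-1}l_h}\,W_{l_h}.$$
The initial contents are constants. The output $FW$ is formed by one further update, using the row $\gamma$. On invalid annotations, or when there are no terms, the output is empty. The output length is linear, so $E$ is regular by Fact 3.

*The digits are a regular function of $E(w)$.* Scan $E(w)$ with a running product $\omega$ and a sum $S$. Multiply $\omega$ by each rational symbol, and add $\omega$ to $S$ at each $\oplus$.

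By (W1), the part of $\omega$ prime to $p$ stays in a finite set. By (W1) and (W2), $v_p(\omega)$ never falls more than $3C$ below an earlier value. Indeed, any factor of $E(w)$ consists of at most two parts of lists $\rho_i$ and one stretch between symbols $\oplus$. We can therefore start with $\omega=R$, for a fixed positive integer $R$ that makes every running product an integer. The final sum is $Rg(w)$.

Let $h$ be the greatest valuation of $\omega$ so far, and put $i=\max(0,h-3C)$. All later summands are divisible by $p^i$, so the residue of $S$ modulo $p^i$ is final. By Lemma 10, $|S|=O(p^h)$. Hence
$$h-i,\qquad \omega/p^i,\qquad \lfloor S/p^i\rfloor$$
take only finitely many values.

A one-way transducer stores these three integers and emits the low digits as $i$ increases. At the end it emits the remaining bounded quotient. Converting this output to the expansion of $Rg(w)$, and dividing by the constant $R$, are regular functions. Closure under composition gives (a). ∎

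## B Proofs of the remaining statements

**Regular functions preserve linearity.** We include the known argument (see Yaghoubi et al., 2026), because we need it to be effective. Let $f$ be computed by a streaming transducer without copying, and let $h$ be linear with matrix morphism $\eta$.

Consider the products of matrix entries that take at most one entry from $\eta(x)$ for each register content $x$, including the empty product. Since no register is copied, a transition updates these finitely many products linearly. The value of $h$ on the output is a linear combination of them. Keeping one copy of these coordinates for each state gives a representation of $h\circ f$.

**Decidability in Theorem 2.** Minimise $g$ and run two searches in parallel.

The first enumerates streaming transducers without copying. For each, it checks that all outputs are well-formed expansions, using effective continuity. It then checks that their numerical values equal $g$, using the preceding construction and Fact 1. This search stops exactly when (a) holds.

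The second looks for a word $e$ such that $e^D$ is not neat, or a family on which $g$ has incomparable exponents. Each test is a finite calculation with rational matrices. This search stops exactly when (c) fails.

By Appendix A, exactly one search stops. In the first case, the transducer found converts effectively to a two-way transducer. ∎

**Proof of Theorem 1.** The map $y\mapsto[y]$ is linear. So if $f$ is regular, then $f$ is continuous and $w\mapsto[f(w)]$ is linear.

Conversely, let $B=p^k$ and $g(w)=[f(w)]$. The base-$p$ expansion of $[y]$ is obtained by replacing each letter with $k$ digits and deleting leading zeros. This is a regular function of $y$, so continuity of $f$ gives condition (b). By Theorem 2, the expansion of $g(w)$ is a regular function of $w$. The code points are distinct and nonzero, so regrouping the digits recovers $f(w)$ by another regular function. ∎

**Proof of Corollary 3.** One direction was shown at the start of this appendix. For the other, the hypothesis makes $w\mapsto[f(w)]$ linear.

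If $L$ is regular, its indicator function is linear, and so the indicator $\chi$ of $f^{-1}(L)$ is linear too. The matrix $(\chi(uw))_{u,w}$ has finite rank and entries in $\{0,1\}$, so it has finitely many distinct rows. By the Myhill–Nerode theorem, $f^{-1}(L)$ is regular. Theorem 1 now applies. ∎
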